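\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\lagr}{\mathcal{F}}
\newcommand{\En}{\operatorname{E}}
\newcommand{\xh}{x_{(h)}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{Hybrid Energy-Based Models Revisited: A Short Proof of\\
Absorbing Invariance under a Radial Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid energy-based models move a visible state down the gradient of a Hopfield energy whose hidden layers are evaluated feedforward. The main theorem of Betteti and Laurenti asserts that, with a linear visible layer, a bounded first hidden activation yields an absorbing invariant ball. Its proof also uses a bound on the Jacobian of that activation. This bound does not follow from boundedness, and we show by an analytic three-layer example that the statement is false without a further hypothesis. We then give a short proof, based on one derivative along a ray, under a hypothesis weaker than the Jacobian bound: the radial derivative of the first hidden output is $o(\|x\|^2)$. For two-layer models nothing has to be added. Trajectories enter the ball in finite time, and all larger balls are invariant. For bounded $C^1$ first hidden activations, our hypothesis is also necessary for this conclusion to hold with arbitrary deeper layers.
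\end{abstract}

\section{INTRODUCTION}
\emph{Energy-based models} (EBMs) are neural dynamical systems that decrease a scalar energy. They go back to \citet{Hop84}, and their modern forms use convex layer potentials \citep{KH21} and may have many layers \citep{Kro21}. For system identification, \citet{BL26} proposed a \emph{hybrid} EBM, in which the visible layer is the only one that evolves in time. Their main result, Theorem~11, states that a bounded first hidden activation gives an absorbing invariant ball, whatever the deeper layers are. The proof writes the vector field as a sum over layers. It bounds the feedforward maps, the feedback maps and the Jacobians of all layers, in three separate steps, and then obtains absorption from an argument on nested spheres.

Two ingredients for a shorter argument are in the literature. The first is a reduced formula for the energy. It is familiar for one hidden layer \citep{RSL21,KH21}, and \citet[Section~3]{BLL26} record it for hybrid models of any depth. They combine it with the boundedness of the deep states to prove coercivity, which bounds each trajectory but gives no ball common to all of them. The second is the classical use of $\|x\|^2$ to prove ultimate boundedness \citep[Section~4.8]{Kha02}, whose boundary inequality is also the one tested by \citet{BL26}. For ordinary Hopfield networks, see \citet{LW03} on global dissipativity and \citet{vdS26} on the related notion of semi-passivity. Our simplification is to treat all deep layers as \emph{one Lipschitz function on a compact set} and to differentiate the energy \emph{only along a ray}. The vector field is never expanded, and no layer-by-layer estimate is made.

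\medskip
\noindent\textbf{Contributions.}
One step of the original proof infers that a bounded activation has a bounded Jacobian. This is not valid, and the theorem cannot be proved exactly as printed. We provide:
\begin{itemize}
\item a three-layer counterexample to the printed statement (Proposition~\ref{prop:counter});
\item a short proof of absorbing invariance, with finite entry time, for all two-layer models and for deeper models under a radial growth condition (Theorem~\ref{thm:main}). The condition is weaker than the Jacobian bound used in the original proof, so every model to which that proof applies is covered;
\item a converse for bounded $C^1$ first hidden activations: the condition is necessary if all large balls are to be invariant for every choice of deeper layers (Proposition~\ref{prop:sharp}).
\end{itemize}
Sections~2 and~3 fix the setting, and Section~4 gives the counterexample. Section~5 contains the main proof, which does not depend on Section~4, followed by the converse and the port-Hamiltonian extension. Section~6 treats softmax models, and Section~7 concludes.

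\section{PRELIMINARIES}
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_j$ for the coordinate vectors, and $B_r$ for the closed ball of radius $r$ about the origin. We use the elementary fact that a locally Lipschitz function is Lipschitz on each compact set.

\begin{definition}[Radial slope]
The radial slope of a locally Lipschitz map $p:\real^n\to\real^m$ is
\[
\sigma_p(x)=\limsup_{s\to0}\frac{\|p(x+sx)-p(x)\|}{|s|}.
\]
\end{definition}
Where $p$ is differentiable, $\sigma_p(x)=\|Dp(x)x\|$. If $p$ is globally $M$-Lipschitz, then $\sigma_p(x)\le M\|x\|$.

\section{PROBLEM STATEMENT}
We use the model of \citet{BL26}, with zero biases as in their analysis.

\begin{definition}[Hybrid EBM]\label{def:model}
Let $L\ge2$. For $h=1,\dots,L$, let $\lagr_h:\real^{N_h}\to\real$ be convex and $C^1$, with locally Lipschitz activation $\Psi_h=\nabla\lagr_h$. Adjacent layers are coupled by matrices $W_{h(h-1)}=W_{(h-1)h}^\top$, and the energy is
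\begin{equation}\label{eq:energy}
\En=\sum_{h=1}^L\Bigl[\xh^\top\Psi_h(\xh)-\lagr_h(\xh)\Bigr]
-\sum_{h=2}^L\Psi_h(\xh)^\top W_{h(h-1)}\Psi_{h-1}(x_{(h-1)}).
\end{equation}
The hidden states are functions of the visible state $x=x_{(1)}$. Substituting them in \eqref{eq:energy} gives a function $\En(x)$, and the dynamics are $\dot x=f(x):=-\nabla\En(x)$.
\end{definition}
The gradient is the total one, as in \citet[Eq.~(28)]{BL26}. Their definition of absorbing invariance presupposes that $f$ is locally Lipschitz. We assume only that $\En(x)$ is $C^1$, and Remark~\ref{rem:nonsmooth} removes this assumption too. The hypotheses of their Theorem~11 are:
\begin{itemize}
\item[(i)] \textbf{linear visible layer}: $\Psi_1(x)=x$;
\item[(ii)] \textbf{bounded first hidden layer}: $\Psi_2$ takes values in a compact set $K$;
\item[(iii)] \textbf{feedforward hidden maps}: $\xh=W_{h(h-1)}\Psi_{h-1}(x_{(h-1)})$ for $h=2,\dots,L$.
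\end{itemize}
Throughout, $p(x)=\Psi_2(W_{21}x)\in K$ denotes the output of the first hidden layer.

\begin{definition}[Absorbing invariant ball]\label{def:abs}
Let $X$ be a continuous vector field. The ball $B_r$ is \emph{invariant} if $x^\top X(x)\le0$ on its boundary and no solution of $\dot x=X(x)$ leaves it. It is \emph{absorbing} if every solution exists for all $t\ge0$ and lies in $B_r$ for all large $t$.
\end{definition}
\citet{BL26} express absorption as $\lim_{t\to\infty}x(t)\in B_r$ and explain it as trajectories being drawn into the ball. Definition~\ref{def:abs} puts every limit point in $B_r$, and hence the limit whenever there is one. Remark~\ref{rem:limit} shows that the existence of the limit cannot be part of the claim.

\begin{problem}\label{prob}
Under (i)--(iii), decide which first hidden layers guarantee that all sufficiently large balls are absorbing and invariant, for every choice of the deeper layers.
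\end{problem}

\section{BOUNDED ACTIVATIONS AND FAILURE OF ABSORPTION}
A bounded increasing function can be arbitrarily steep on short intervals. With three layers, this steepness enters the vector field.

\begin{proposition}[Boundedness alone is insufficient]\label{prop:counter}
There is a hybrid EBM satisfying (i)--(iii), with $L=3$, one unit per layer and real-analytic activations, for which no bounded set contains a limit point of every trajectory. In particular, no ball is absorbing.
\end{proposition}
\begin{proof}
Let $W_{12}=W_{23}=1$, let $\Psi_1$ and $\Psi_3$ be the identity, and let $\Psi_2$ be
\[
\psi(x)=2+\sum_{k\ge1}2^{-k}\tanh\bigl(4^k(x-k)\bigr)\in[1,3].
\]
Since $|\tanh w|\le\coth 1$ for $\operatorname{Re}w\le-1$, the series converges uniformly on a complex neighborhood of each real point. So $\psi$ is analytic and can be differentiated term by term. It is increasing, so its primitive $\lagr_2$ is convex, and the $k$-th term gives $\psi'(k)\ge2^k$.

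Substituting $x_{(2)}=x$ and $x_{(3)}=\psi(x)$ in \eqref{eq:energy} yields $\En(x)=\frac12x^2-\lagr_2(x)-\frac12\psi(x)^2$, up to a constant. Therefore
\[
f(x)=-x+\psi(x)+\psi(x)\psi'(x),\qquad f(k)\ge-k+1+2^k>0\quad(k=1,2,\dots).
\]
The trajectory starting at $k$ thus stays in $[k,\infty)$, and $k$ is arbitrary.
\end{proof}

\section{HYBRID EBMs AND ABSORBING INVARIANCE}
The original proof relies on a uniform bound $\|Dp\|\le M$, which gives $\sigma_p(x)\le M\|x\|$. Hypothesis (iv) below asks for less.

\begin{theorem}[Absorbing invariance]\label{thm:main}
Let a hybrid EBM satisfy (i)--(iii) and
\begin{itemize}
\item[(iv)] \textbf{radial growth}: either $L=2$, or $\sigma_p(x)=o(\|x\|^2)$ as $\|x\|\to\infty$.
\end{itemize}
Then there is $r>0$ such that $B_R$ is absorbing and invariant for every $R\ge r$. Moreover, every solution satisfies
\begin{equation}\label{eq:decay}
\|x(t)\|\le\max\bigl\{r,\;e^{-t/2}\|x(0)\|\bigr\},\qquad t\ge0.
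\end{equation}
\end{theorem}
\begin{proof}
By (iii), the last sum in \eqref{eq:energy} equals $\sum_{h\ge2}\xh^\top\Psi_h(\xh)$ and cancels the same terms in the first sum. With (i) this leaves, up to a constant,
\begin{equation}\label{eq:reduced}
\En(x)=\tfrac12\|x\|^2-\lagr_2(W_{21}x)-G(p(x)),
\end{equation}
where $G(y)$ is $\sum_{h\ge3}\lagr_h(\xh)$ computed forward from $x_{(3)}=W_{32}y$. The function $G$ is built from locally Lipschitz maps, so it is $\ell$-Lipschitz on $K$ for some $\ell$, with $\ell=0$ if $L=2$. Put $a=\max_{y\in K}\|W_{12}y\|$. Differentiating \eqref{eq:reduced} along the ray through $x$ gives
\begin{equation}\label{eq:ray}
x^\top f(x)=-\frac{d}{ds}\Big|_{s=0}\En(x+sx)\;\le\;-\|x\|^2+a\|x\|+\ell\,\sigma_p(x).
\end{equation}
By (iv), there is $r>0$ such that the right side is at most $-\frac12\|x\|^2$ for $\|x\|\ge r$. So $f$ points inward on each sphere of radius $R\ge r$, and $\frac{d}{dt}\|x\|\le-\frac12\|x\|$ whenever $\|x\|\ge r$. A solution therefore cannot leave $B_r$, and its norm decays at rate at least $\frac12$ until it gets there. This gives \eqref{eq:decay}, and with it global existence, invariance and absorption.
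\end{proof}

\begin{remark}[Nonsmooth energies]\label{rem:nonsmooth}
If $\En$ is only locally Lipschitz, as can happen with ReLU layers, \eqref{eq:ray} still holds wherever $\En$ is differentiable. The generalized gradient $\partial\En(x)$ of \citet{Cla75} is the convex hull of the limits of gradients at points tending to $x$. Hence $x^\top v\le-\frac12\|x\|^2$ for all $v\in-\partial\En(x)$ when $\|x\|>r$, and \eqref{eq:decay} holds for every absolutely continuous solution of $\dot x\in-\partial\En(x)$.
\end{remark}

\begin{remark}[Existence of the limit]\label{rem:limit}
If the activations are analytic, every trajectory in Theorem~\ref{thm:main} converges to a point of $B_r$. This is \L{}ojasiewicz's theorem that bounded trajectories of an analytic gradient flow converge \citep[see][]{AMA05}.

For smooth activations convergence can fail, even when $L=2$ and $\Psi_2$ is bounded and Lipschitz. There is a smooth $U:\real^2\to\real$ with a bounded gradient descent trajectory that has no limit \citep[the ``Mexican hat'' in][]{AMA05}. After a cutoff, $U$ is supported in a disc containing that trajectory. Take a smooth convex $H$ with bounded gradient and Hessian that equals $\frac12\|x\|^2$ on this disc. For small $\varepsilon>0$, the function $\lagr_2=H-\varepsilon U$ is convex. With $W_{21}=I$, \eqref{eq:reduced} gives $\En=\varepsilon U$ on the disc, so the model has a trajectory with no limit.
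\end{remark}

The next statement shows that (iv) is the exact answer to Problem~\ref{prob} for $C^1$ first hidden activations.

\begin{proposition}[Necessity of radial growth]\label{prop:sharp}
Fix $W_{21}$ and a bounded $C^1$ activation $\Psi_2$. Suppose that in every three-layer model satisfying (i)--(iii) with this first hidden layer, all sufficiently large balls are invariant. Then $\sigma_p(x)=o(\|x\|^2)$.
\end{proposition}
\begin{proof}
For $c\in\real^{N_2}$, take $N_3=1$, $W_{32}=c^\top$ and $\lagr_3(z)=z$. Then $G(y)=c^\top y$, and for all large $\|x\|$,
\[
0\ge x^\top f(x)=-\|x\|^2+x^\top W_{12}\,p(x)+c^\top Dp(x)x.
\]
Since $p$ is bounded, $\limsup_{\|x\|\to\infty}c^\top Dp(x)x/\|x\|^2\le1$. The choices $c=\pm me_j$ give
\[
\limsup_{\|x\|\to\infty}\frac{|e_j^\top Dp(x)x|}{\|x\|^2}\le\frac1m
\]
for every $j$ and every $m>0$. Let $m\to\infty$.
\end{proof}
When $N_1=1$, it is enough to suppose that each such model has one absorbing ball. Indeed, a solution starting at a point with $xf(x)>0$ never gets closer to the origin, so $xf(x)\le0$ outside that ball.

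If $p$ is globally Lipschitz, \eqref{eq:reduced} also gives an explicit radius. The estimate involving $Q$ below is that of \citet[Corollary~12]{BL26}; we state the uniform positivity that it uses.

\begin{corollary}[Explicit radius and port-Hamiltonian EBMs]\label{cor:ph}
Assume (i)--(iii), and let $p$ be $M$-Lipschitz. With $a$ and $\ell$ as above,
\[
r_0:=\sup_x\|f(x)+x\|\le a+\ell M.
\]
Let $Q(x)$ be a continuous matrix field with $\|Q(x)\|\le q_{\max}$ and $v^\top Q(x)v\ge q_{\min}\|v\|^2$ for all $x,v$, where $q_{\min}>0$. Set $\rho=r_0\,q_{\max}/q_{\min}$. Along every solution of $\dot x=Q(x)f(x)$, the energy is nonincreasing and
\[
\operatorname{dist}(x(t),B_\rho)\le e^{-q_{\min}t}\operatorname{dist}(x(0),B_\rho).
\]
The ball $B_R$ is invariant for $R\ge\rho$ and absorbing for $R>\rho$.
\end{corollary}
\begin{proof}
By \eqref{eq:reduced}, $f(x)+x$ is the gradient of an $(a+\ell M)$-Lipschitz function, which bounds $r_0$. Next,
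\[
x^\top Qf=-x^\top Qx+x^\top Q(f+x)\le-q_{\min}\|x\|\,(\|x\|-\rho).
\]
Thus $\frac{d}{dt}(\|x\|-\rho)\le-q_{\min}(\|x\|-\rho)$ outside $B_\rho$, and the claims about distances and balls follow. Finally, $\frac{d}{dt}\En=-f^\top Qf\le0$.
\end{proof}
The radius in \citet[Eq.~(34)]{BL26} is the sum of the suprema of the norms of the layerwise terms of $f(x)+x$, so it is at least $r_0$. The case $Q=I$ therefore shows that their particular ball is invariant and attracts every trajectory.

\section{MODEL VALIDATION}
\noindent\textbf{Setting.}
The experiments of \citet{BL26} use a softmax first hidden layer, followed in one case by a polynomial layer. For softmax, $K$ is the probability simplex and the Jacobian is $\operatorname{diag}(y)-yy^\top$ with $y\in K$. Its quadratic form at $v$ is a variance, which is at most $\frac14(\max_iv_i-\min_iv_i)^2\le\frac12\|v\|^2$. So $p$ is $\frac12\|W_{12}\|$-Lipschitz and (iv) holds. These architectures are not affected by Proposition~\ref{prop:counter}.

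\medskip
\noindent\textbf{A computable radius.}
Let $L=3$, and let $\Psi_3$ raise each coordinate to an odd positive power $m$. Then $\nabla G(y)=W_{23}\Psi_3(W_{32}y)$. The functions $\|W_{12}y\|$ and $\|\Psi_3(W_{32}y)\|=\|W_{32}y\|_{2m}^m$ are convex, so their maxima over $K$ occur at vertices. Corollary~\ref{cor:ph} gives
\[
r_0\le\max_j\|W_{12}e_j\|+\tfrac12\|W_{12}\|\,\|W_{23}\|\max_j\|\Psi_3(W_{32}e_j)\|.
\]
For $L=2$ only the first term is present. It is the largest pattern norm, a bound familiar from \citet{RSL21}.

\section{CONCLUSIONS}
Under (i)--(iii), the deep layers of a hybrid EBM enter the energy through one Lipschitz function of the first hidden output. Absorbing invariance then follows from the single inequality \eqref{eq:ray}, provided that $L=2$ or that this output has subquadratic radial slope. The proviso holds under the Jacobian bound used in the original proof, and it cannot be dropped.

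\end{document}
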